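# Performance Analysis of Tracking Algorithms: Optimal Rates, and a Kalman Filter Bound Without Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract—The error covariance of a tracking algorithm is commonly replaced by the solution of a deterministic linear recursion. We find the worst-case accuracy of this replacement for least mean squares, recursive least squares, and the Kalman filter. The assumptions are those of Guo and Ljung: bounded, persistently exciting, $\phi$-mixing regressors, and martingale difference noise and drift. For adaptation rate $\mu$, the accuracy factor is $\sqrt\mu\sum_{m\le 1/\mu}\phi(m)/\sqrt{m+1}$. It is squared when the regressors are exogenous. Both orders are optimal for every mixing function, and the upper bounds extend to Kalman filters for smooth and autoregressive drift. For the Kalman filter we also prove a relative bound with absolute constants, for every dimension and every linear drift model, without persistent excitation. That bound requires exogenous regressors, a relative mixing condition, slow adaptation, and true covariances comparable to the design values.**

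## I. Introduction

An adaptive algorithm is tuned by weighing its lag against its sensitivity to noise, and this calls for a usable formula for its error. We consider the model

$$y_k=\varphi_k^\tau\theta_k+v_k,\qquad k\ge0, \tag{1}$$

$$\theta_{k+1}=A_k\theta_k+\gamma w_{k+1}. \tag{2}$$

The output $y_k$ and the regressor $\varphi_k\in\mathbb R^d$ are observed, and the matrices $A_k$ are known and deterministic. An algorithm produces estimates $\hat\theta_k$, with errors $\tilde\theta_k=\theta_k-\hat\theta_k$.

In practice $E[\tilde\theta_k\tilde\theta_k^\tau]$ is approximated by a matrix $\Pi_k$ computed from second moments alone. For $A_k=I$, Guo and Ljung [1, Theorem 3.1] justified this for the three standard algorithms. If the regressors have mixing function $\phi$, their bound is

$$\|E[\tilde\theta_k\tilde\theta_k^\tau]-\Pi_k\|\le c\,\sigma_0(\mu)\Big[\mu+\frac{\gamma^2}{\mu}+(1-\alpha\mu)^k\Big],\qquad \sigma_0(\mu)=\min_{m\ge1}\{\sqrt\mu\, m+\phi(m)\}. \tag{3}$$

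The following example suggests that more is true.

*Example 1.1—Regressors Held Over Blocks:* A constant scalar parameter with prior variance $\mu$ is estimated by the Kalman filter, in white noise of unit variance. Let $\varphi_j^2$ be constant over blocks of $m$ samples. Its value on each block is $1/2$ or $3/2$, chosen by an independent fair coin. Suppose that $k=1/\mu$ is a multiple of $m$.

The error variance is $\mu E[1/J]$, where $J=1+\mu\sum_{j<k}\varphi_j^2$ has mean $2$ and variance $m\mu/4$. Replacing $J$ by its mean gives $\Pi_k=\mu/2$, and

$$\frac{E\tilde\theta_k^2}{\Pi_k}-1=E\frac{(J-2)^2}{2J}\in\Big[\frac{m\mu}{20},\frac{m\mu}{12}\Big].$$

Thus the data fluctuate by $\sqrt{m\mu}$ rather than $m\sqrt\mu$, and the covariance changes only by the square of this amount. □

We shall prove three kinds of results.

1. Under the assumptions of [1], $\sigma_0$ in (3) can be replaced by
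$$\sigma(\mu)=\sqrt\mu\sum_{m=0}^{N}\frac{\phi(m)}{\sqrt{m+1}},\qquad N=\lfloor1/\mu\rfloor. \tag{4}$$
It can be replaced by $\sigma(\mu)^2$ if the regressors are *exogenous*, that is, independent of $(\tilde\theta_0,\{v_k\},\{w_k\})$. In the worst case, no formula based on the same second moments does better.
2. The same upper bounds hold for drift models (2) under deterministic conditions of detectability and controllability type. They cover the Kalman filter for autoregressive drift, a case of the colored drift left open in [1, Sec. III-F].
3. For the Kalman filter with exogenous regressors, persistent excitation and stability can be dropped. They are replaced by a relative mixing condition and a slow adaptation condition. If the true covariances are comparable to the design values, the resulting bound is relative in every direction, and its constants do not depend on $d$ or on the drift model.

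A good deal of work has followed [1]. Unbounded regressors are treated for least mean squares in [2]. The closest refinement of (3) is the perturbation expansion of Aguech, Moulines, and Priouret [3]. Step-size expansions for Markovian data are developed in [4] and [5]. Corrections of order $\mu$ under rapid mixing are therefore familiar. Our contribution in item 1 is the exact order for every $\phi$, including gains generated by a random Riccati equation. Among recent tracking results, [6] gives an approximation with the factor $\sqrt\mu$, and [7] gives upper bounds for a momentum algorithm.

General drift models with constant gains are studied in [8] and [9]. Bounds on Kalman and Bayes errors with random observations, several of them based on convexity, appear in [10]–[12]. The nearest predecessor of item 3 that we know is the dimension-free analysis of Mourtada and Rosasco [13]. It concerns a constant parameter and bounded, independent, identically distributed regressors.

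Section II describes the algorithms, and Section III states and discusses the main results. Section IV gives a general theorem, which Section V applies to particular algorithms. The longer proofs are in the appendices.

## II. The Tracking Algorithms

Put $H_k=\varphi_k\varphi_k^\tau$, $S_k=EH_k$, and $\Delta_k=H_k-S_k$. All our algorithms have the form

$$\hat\theta_{k+1}=A_k[\hat\theta_k+\mu K_k\varphi_k(y_k-\varphi_k^\tau\hat\theta_k)],\qquad 0<\mu<1. \tag{5}$$

Either $K_k$ is deterministic, in which case we set $\beta=1$, or it is a *Riccati gain*:

$$K_k=P_k(I+\mu H_kP_k)^{-1},\qquad P_{k+1}=\beta A_kK_kA_k^\tau+Q_k. \tag{6}$$

Here $\beta\ge1$, $P_0\ge0$, and $Q_k\ge0$ are deterministic. If $P_k>0$, then $K_k=(P_k^{-1}+\mu H_k)^{-1}$.

The three *basic algorithms* have $A_k=I$.

*Case 1—Least Mean Squares (LMS):* $K_k=I$.

*Case 2—Recursive Least Squares (RLS):* $\beta=(1-\mu)^{-1}$, $Q_k=0$, and $P_0>0$.

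*Case 3—Kalman Filter (KF):* $\beta=1$ and $Q_k=\mu Q/R$, with $Q>0$, $R>0$, and $P_0>0$.

These are the algorithms of [1], with the Riccati equation rescaled and started just before the first observation.

Let $\bar K_k,\bar P_k$ solve (6) with $S_k$ in place of $H_k$. For a deterministic gain, let $\bar K_k=K_k$. Define

$$\Phi_k=A_k(I-\mu K_kH_k),\qquad \Psi_k=A_k(I-\mu\bar K_kS_k).$$

The error satisfies

$$\tilde\theta_{k+1}=\Phi_k\tilde\theta_k-\mu A_kK_k\varphi_kv_k+\gamma w_{k+1}. \tag{7}$$

With $R_v(k)=Ev_k^2$, $Q_w(k)=Ew_kw_k^\tau$, and $\Pi_0=E\tilde\theta_0\tilde\theta_0^\tau$, the approximating recursion is

$$\Pi_{k+1}=\Psi_k\Pi_k\Psi_k^\tau+\mu^2R_v(k)A_k\bar K_kS_k\bar K_k^\tau A_k^\tau+\gamma^2Q_w(k+1). \tag{8}$$

## III. The Main Results

### A. The Assumptions

Let $\{\mathcal F_k\}$ be a filtration such that $\tilde\theta_0$, $\varphi_k$, $v_{k-1}$, and $w_k$ are $\mathcal F_k$-measurable. Write $\|X\|_q=(E\|X\|^q)^{1/q}$. The following conditions are those of [1], with the role of the initial error made explicit.

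**P1:** There are $h\ge1$ and $\delta>0$ such that $\sum_{t=k}^{k+h-1}S_t\ge\delta I$ for all $k$.

**P2:** We have $\|\varphi_k\|\le c_\varphi$, and there is a function $\phi(m)\to0$ such that

$$|P(A|B)-P(A)|\le\phi(m),\qquad A\in\sigma\{\varphi_{k+m}\},\quad B\in\mathcal F_k,\quad P(B)>0. \tag{9}$$

**P3:** The variables $v_k$, $w_{k+1}$, and $w_{k+1}v_k$ have zero mean given $\mathcal F_k$, and $E[v_k^2|\mathcal F_k]=R_v(k)$. For some $r>2$ and $M$, we have $E|v_k|^r+E\|w_{k+1}\|^r\le M$ and $\|\tilde\theta_0\|_r<\infty$.

We may take $\phi$ nonincreasing, with $\phi(0)=1$. Applying (9) to the level sets of $(u^\tau\varphi_{k+m})^2$, for unit vectors $u$, gives

$$\|E[\Delta_{k+m}|\mathcal F_k]\|\le c_\varphi^2\phi(m)\quad\text{a.s.} \tag{10}$$

### B. The Optimal Rates

**Theorem 3.1:** Consider any basic algorithm, and assume P1–P3. There are $c,\alpha,\mu^*>0$ such that, for all $\mu<\mu^*$, all $\gamma$, and all $k\ge0$,

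$$\|E[\tilde\theta_k\tilde\theta_k^\tau]-\Pi_k\|\le c\,\sigma(\mu)\Big[\mu+\frac{\gamma^2}\mu+e^{-\alpha\mu k}\|\tilde\theta_0\|_r^2\Big]. \tag{11}$$

For exogenous regressors, (11) holds with $\sigma(\mu)^2$ in place of $\sigma(\mu)$. The constants depend only on $d,h,\delta,c_\varphi,\phi,r,M$, and $P_0,Q,R$.

**Theorem 3.2:** Let $\phi$ be any nonincreasing function with $\phi(0)=1$ and $\phi(m)\to0$. Consider any basic algorithm with $d=1$, $P_0=Q=R=1$, $\gamma=\sqrt\mu$, and $\tilde\theta_0=1$. There is $c>0$ such that the following hold for every small $\mu$ and every $k\ge N$.

i) There are two problems with the same sequences $S_j,R_v(j),Q_w(j)$ whose values of $E\tilde\theta_k^2$ differ by at least $c\,\sigma(\mu)$. Both satisfy P1–P3 with the given $\phi$, with $h=\delta=M=1$, and with $c_\varphi^2=3/2$.

ii) There are two such problems with exogenous regressors whose values differ by at least $c\,\sigma(\mu)^2$.

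The proofs are in Section V and Appendix C, respectively. In Theorem 3.2 the bracket in (11) is at most $3$. Hence neither rate can be improved, for (8) or for any other formula built from $S_j,R_v(j),Q_w(j)$, and $\Pi_0$.

This optimality is in the worst-case sense: the two problems are nonstationary and may depend on $\mu$ and $k$. It refers to the mixing condition (9), which, as in [1], involves one future regressor at a time.

### C. Comparison With the Earlier Bound

Splitting the sum (4) at $m$ gives

$$\sqrt\mu\le\sigma(\mu)\le2\sqrt{\mu m}+3\phi(m),\qquad m\ge1.$$

Thus $\sigma\le3\sigma_0$, and $\sigma(\mu)\to0$ as $\mu\to0$. Some typical orders are as follows.

| $\phi(m)$ | Bound (3) | Theorem 3.1 | Exogenous case |
|---|---|---|---|
| $m^{-p}$, $p<1/2$ | $\mu^{p/(2p+2)}$ | $\mu^p$ | $\mu^{2p}$ |
| $m^{-1/2}$ | $\mu^{1/6}$ | $\sqrt\mu\log(1/\mu)$ | $\mu\log^2(1/\mu)$ |
| $m^{-p}$, $p>1/2$ | $\mu^{p/(2p+2)}$ | $\sqrt\mu$ | $\mu$ |
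| $e^{-pm}$ | $\sqrt\mu\log(1/\mu)$ | $\sqrt\mu$ | $\mu$ |

In [1], recursion (8) is written with matrices $R_k$ in place of $\bar K_k$. By [1, Lemma B.1], P1 and boundedness of $S_k$ give $\sup_k\|R_k-\bar K_k\|=O(\mu)$. The substitution changes the exponentially stable sequence $\Psi_k$ by $O(\mu^2)$ and the forcing term by $O(\mu^3)$. It therefore changes $\Pi_k$ by $O(\mu)$ times the bracket in (11). Since $\mu\le\sigma^2$, Theorem 3.1 also holds for the matrix $\Pi_k$ of [1].

### D. The Kalman Filter Without Excitation

We now drop P1–P3 and suppose only that $E\|\varphi_k\|^2<\infty$. Fix an integer $m\ge1$ and a number $\epsilon>0$. Either of the following conditions, imposed for all $k$, will suffice.

**U1:** The conditional law of $\varphi_k$ given $\{\varphi_j,\,j\le k-m\}$ is at least $1-\epsilon$ times its unconditional law, and
$$E\big[H_k\min\{1,\,m\mu\,\varphi_k^\tau\bar P_k\varphi_k\}\big]\le\epsilon S_k.$$

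**U2:** We have $E[H_k|\varphi_j,\,j\le k-m]\ge(1-\epsilon)S_k$. Also, $H_k\le M_k$ for deterministic matrices $M_k$ with $m\mu\operatorname{tr}(M_k\bar P_k)\le\epsilon$.

The first half of each condition is a mixing requirement. The second half says that the filter changes little in $m$ steps, and it involves only the deterministic Riccati solution.

**Theorem 3.3:** Consider (5) and (6) with $\beta=1$ and arbitrary $d,\mu,A_k,Q_k$, and $P_0$. Assume U1 or U2 with $\epsilon<1/100$. Then, for all $k$,

$$\bar P_k\le EP_k\le(1+48\epsilon)\bar P_k. \tag{12}$$

Suppose also that the regressors are exogenous, that $\tilde\theta_0$ and all the $v_j$ and $w_j$ are mutually orthogonal, and that

$$\Pi_0\le\kappa\mu P_0,\qquad R_v(j)\le\kappa,\qquad \gamma^2Q_w(j+1)\le\kappa\mu Q_j\quad\text{for all }j. \tag{13}$$

Then, for all $k$,

$$-240\kappa\epsilon\,\mu\bar P_k\le E[\tilde\theta_k\tilde\theta_k^\tau]-\Pi_k\le240\kappa\epsilon\,\mu\bar P_k. \tag{14}$$

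The proof is in Appendix D. If the reverse inequalities in (13) hold with some $\kappa'>0$, then $\Pi_k\ge\kappa'\mu\bar P_k$. Hence

$$(1-240\epsilon\kappa/\kappa')\,\Pi_k\le E[\tilde\theta_k\tilde\theta_k^\tau]\le(1+240\epsilon\kappa/\kappa')\,\Pi_k. \tag{15}$$

This is the kind of relative statement envisaged in [1, Eq. (10)], and it holds in every direction and at every time. The linear dependence on $\epsilon$ cannot be improved, since Example 1.1 satisfies U1 with $\epsilon=3m\mu/2$.

### E. The Use of Conditions U1 and U2

If P2 holds and $S_k\ge\delta I$, then (10) gives the first half of U2 as soon as $c_\varphi^2\phi(m)\le\delta\epsilon$.

Condition U1 admits unbounded regressors. Suppose that $\varphi_k$ is centered Gaussian and independent of $\{\varphi_j,\,j\le k-m\}$, as for a tapped delay line with Gaussian moving average input. Then

$$E[H_k\,\varphi_k^\tau\bar P_k\varphi_k]=\operatorname{tr}(S_k\bar P_k)S_k+2S_k\bar P_kS_k\le3\operatorname{tr}(S_k\bar P_k)S_k.$$

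So U1 holds with $\epsilon=3m\mu\sup_k\operatorname{tr}(S_k\bar P_k)$.

For instance, take $A_k=P_0=I$, $Q_k=\mu I$, and $S_k=S\le I$. On an eigenvector of $S$ with eigenvalue $s>0$, induction gives $\bar P_k\le s^{-1/2}+\mu$. We may therefore use $\epsilon=6m\mu\operatorname{tr}S^{1/2}$, however ill-conditioned or singular $S$ may be.

## IV. A General Theorem

### A. Notation

We write $\Phi(k,i)=\Phi_{k-1}\cdots\Phi_i$ and $\Phi(i,i)=I$, and likewise for other matrix sequences. We abbreviate $\sigma(\mu)$ to $\sigma$, and put $E_i=E[\,\cdot\,|\mathcal F_{\max(i,0)}]$. The constants $c,C>0$ may change from line to line, but do not depend on $\mu$, $\gamma$, or time. The model may depend on $\mu$, provided that the bounds in the assumptions do not.

### B. The Stability Assumption

**A)** We have $\|A_k\|\le C$ and $\beta\le2$. For each $q\ge2$ there are $a,C>0$ such that, for small $\mu$ and all $k\ge i$,

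$$\beta^{(k-i)/2}\big(\|\Phi(k,i)\|_q+\|\Psi(k,i)\|\big)\le Ce^{-a\mu(k-i)}. \tag{16}$$

In addition, $\|K_k\|\le C$ for a deterministic gain, and $\|P_k\|_q+\|\bar P_k\|\le C$ for a Riccati gain.

### C. The Theorem

**Theorem 4.1:** Under P2, P3, and A), inequality (11) holds for algorithm (5), for all small $\mu$ and all $k$. For exogenous regressors it holds with $\sigma^2$ in place of $\sigma$.

The proof is in Appendix A.

### D. Checking the Stability Assumption

Condition A) follows from deterministic conditions, in which $b\ge1$ is a constant.

**B1)** We have $\|A_k\|\le b$ and $\beta\le2$. There are deterministic $G_k$ with $\|G_k\|\le b$ such that $\bar\Lambda_k=\sqrt\beta A_k(I-\mu G_kS_k)$ satisfies
$$\|\bar\Lambda(k,i)\|\le be^{-\mu(k-i)/b}.$$

**B2)** There are $\lambda\in[1-b\mu,\,1-\mu/b]$ and deterministic $\Gamma_k$ such that
$$\Gamma_{k+1}=\lambda\beta A_k\Gamma_kA_k^\tau+Q_k.$$
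The matrices $P_0$ and $\Gamma_k$ lie between $b^{-1}I$ and $bI$.

**Proposition 4.1:** Assume P2. For a deterministic gain, B1) with $G_k=K_k$ implies A). For a Riccati gain, B1) and B2) imply A).

The proof is in Appendix B. For the basic algorithms, stability was established in [14]. The proposition also allows general, possibly singular, $A_k$ and $Q_k$.

## V. Analysis of Particular Algorithms

Throughout this section P1–P3 hold. Divide time into consecutive blocks of length $h$, and let $\hat S_k\ge(\delta/h)I$ be the mean of $S_t$ over the block containing $k$.

### A. LMS, RLS, and KF: Proof of Theorem 3.1

For LMS, the product of the $\bar\Lambda_k$ over a block is $I-\mu h\hat S_k+O(\mu^2)$. Its norm is at most $1-\mu\delta/2$ for small $\mu$, so B1) holds.

For RLS and KF, choose $G_k=\hat S_k^{-1}$. The block products are $(1-\mu h/2)I+O(\mu^2)$ and $(1-\mu h)I+O(\mu^2)$, respectively, which gives B1). Condition B2) holds with $\lambda=1-\mu$, taking $\Gamma_k=I$ for RLS and $\Gamma_k=Q/R$ for KF.

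Proposition 4.1 and Theorem 4.1 now give Theorem 3.1. □

### B. Smooth Drift

Let the physical parameter be $C_0\theta_k$, where $C_0=[I\ \ 0]$, so that the full regressor is $C_0^\tau\varphi_k$. Consider the Kalman filter with

$$A_k=A=I+\mu B,\qquad Q_k=\mu Q,\qquad P_0>0.$$

Assume that $(B,C_0)$ is detectable in the continuous-time sense and that $(B,Q^{1/2})$ is controllable. Integrated random walks take this form after scaling the state.

Choose $L$ with $B-LC_0$ Hurwitz, and put $G_k=L\hat S_k^{-1}C_0$. The block product is $I+\mu h(B-LC_0)+O(\mu^2)$. It contracts a fixed Lyapunov norm by $1-c\mu$, so B1) holds.

For B2), take $\lambda=1-\ell\mu$ with $\ell>2\|B\|$, and

$$\Gamma_k=\mu\sum_{n\ge0}\lambda^nA^nQ(A^n)^\tau.$$

As $\mu\to0$, this converges to $\int_0^\infty e^{-\ell t}e^{Bt}Qe^{B^\tau t}dt>0$. Hence both bounds of Theorem 4.1 apply.

### C. Colored Drift

Let the physical parameter $\vartheta_k$ obey

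$$\vartheta_{k+1}=\vartheta_k+\gamma u_{k+1},\qquad u_{k+1}=Du_k+w_{k+1},$$

where $D$ is fixed and has spectral radius less than one. Put $F=D(I-D)^{-1}$ and $\theta_k=(\vartheta_k+\gamma Fu_k,\ \gamma u_k)$. Then (1) and (2) hold with regressor $(\varphi_k,-F^\tau\varphi_k)$ and driving noise $Lw_{k+1}$, where

$$A=\begin{pmatrix}I&0\\0&D\end{pmatrix},\qquad L=\begin{pmatrix}(I-D)^{-1}\\ I\end{pmatrix}.$$

Consider the Kalman filter with $Q_k=\mu LQL^\tau$ and $P_0=T^2$, where $Q>0$ and $T=\operatorname{diag}(I,\sqrt\mu I)$.

We first use the coordinates $T^{-1}\theta_k$. With $G_k=\operatorname{diag}(I,0)$,

$$\bar\Lambda_k=\begin{pmatrix}I-\mu S_k&\mu^{3/2}S_kF\\0&D\end{pmatrix},$$

so B1) follows from the LMS case. For $\lambda=1-\mu$, the constant solution of the equation in B2) has off-diagonal blocks $O(\sqrt\mu)$. Its diagonal blocks are

$$(I-D)^{-1}Q(I-D^\tau)^{-1}\quad\text{and}\quad\sum_{n\ge0}(1-\mu)^nD^nQ(D^n)^\tau.$$

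Thus B2), and hence A), holds in these coordinates.

Returning to $\theta_k$ preserves the bounds on $P_k$, $\bar P_k$, and the first block column of $\Phi(k,i)$. The whole matrix satisfies (16) with an extra factor $\mu^{-1/2}$. For its second block column, use

$$\Phi(k,i)\binom0I=\binom0{D^{k-i}}-\mu\sum_{j=i}^{k-1}\Phi(k,j+1)AK_jH_j\binom0{D^{j-i}},$$

where $H_j$ is formed from the full regressor. The last term is $O(\sqrt\mu\,e^{-a\mu(k-i)})$ in $L^q$. The same argument applies to $\Psi$. So A) holds in the original coordinates, and both bounds of Theorem 4.1 apply.

## VI. Conclusions

Under P1–P3, the worst-case accuracy of the covariance formula for LMS, RLS, and KF is now known up to constants. It is $\sigma(\mu)$ in general and $\sigma(\mu)^2$ for exogenous regressors. The upper bounds also hold for Kalman filters with smooth or autoregressive drift.

Under the conditions of Theorem 3.3, the accuracy for the Kalman filter is controlled by $\epsilon$ and the mismatch of the design covariances. Dimension, excitation, and the drift model enter only through $\epsilon$. We have not proved an analogue of (14) for LMS or for regressors subject to feedback.

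## Appendix A: Proof of Theorem 4.1

Fix $a>0$. A *kernel* is a family of deterministic linear maps with $\|\mathcal G_{kj}\|\le Ce^{-a\mu(k-j)}$. We write $(\mathcal GU)_k=\sum_{j<k}\mathcal G_{kj}U_j$. A *weight* is a positive deterministic sequence with $e_j\le e^{a\mu(k-j)/2}e_k$ for $j\le k$.

For an adapted sequence $X$, write $X\in\mathcal B_q(e)$ if $\|X_k\|_q\le Ce_k$. Write $X\in\mathcal V_q(e)$ if, in addition,

$$\|X_k-E_{k-m}X_k\|_q\le C\sqrt{\mu m}\,e_k,\qquad1\le m\le N.$$

To check this, any $\mathcal F_{\max(k-m,0)}$-measurable approximation of $X_k$ may be used, at the cost of a factor $2$.

**Lemma A.1:** Let $q\ge2$ and assume (10).

a) Deterministic members of $\mathcal B_q(e)$ belong to $\mathcal V_q(e)$, and $\mathcal B_q(\sqrt\mu e)\subset\mathcal V_q(e)$. If $X\in\mathcal V_{2q}(e)$ and $X'\in\mathcal V_{2q}(e')$, then $X\otimes X'\in\mathcal V_q(ee')$.

b) If $U\in\mathcal B_q(e)$, then $\mu\mathcal GU\in\mathcal V_q(e)$.

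c) If $\xi_j$ is $\mathcal F_{j+1}$-measurable, $E_j\xi_j=0$, and $\|\xi_j\|_q\le Ce_j$, then $\sqrt\mu\,\mathcal G\xi\in\mathcal V_q(e)$.

d) If $X\in\mathcal V_q(e)$, then $\mu\mathcal G(\Delta\otimes X)\in\mathcal V_q(\sigma e)$.

Part d) uses McLeish's mixingale decomposition [15] on dyadic scales, in the spirit of [16] and [17]. Its output is again in $\mathcal V_q$, so it can be applied twice.

*Proof:* Part a) follows from the definitions and Hölder's inequality.

For b)–d), let $\mathcal I$ be an interval of $n\le N$ indices below $k$, and put $\bar e=\max_{j\in\mathcal I}e^{-a\mu(k-j)}e_j$. It suffices to bound the contribution of $\mathcal I$ by $C\sqrt{\mu n}\,\bar e$, with an extra factor $\sigma$ in d). Summing over consecutive intervals of length $N$ then gives the $\mathcal B_q$ bound. Taking $\mathcal I=[\max(k-m,0),k)$ gives the remaining bound.

For b), use the triangle inequality and $\mu n\le\sqrt{\mu n}$. For c), use the following consequence of Burkholder's inequality [18] for martingale differences:

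$$\Big\|\sum d_j\Big\|_q\le C_q\Big(\sum\|d_j\|_q^2\Big)^{1/2}. \tag{A.1}$$

For d), put $m_0=0$ and $m_l=2^{l-1}$ for $l\ge1$. Choose $L$ with $m_L\le N<m_{L+1}$. Grouping the terms of (4), and using $\mu m_{L+1}>1$, gives

$$\sum_{l=0}^L\sqrt{\mu m_{l+1}}\,\phi(m_l)\le4\sigma,\qquad\phi(m_L)\le4\sigma. \tag{A.2}$$

Let $\zeta_j=\Delta_j\otimes X_j$. For $l\le L$, write

$$X_j=E_{j-m_l}X_j+\sum_{t<l}(E_{j-m_t}-E_{j-m_{t+1}})X_j.$$

The term with index $t$ vanishes if $m_t\ge j$. Otherwise it is $\mathcal F_{j-m_t}$-measurable and has norm at most $C\sqrt{\mu m_{t+1}}\,e_j$. Multiply it by $\Delta_j$ and condition first on $\mathcal F_{j-m_t}$. By (10) and (A.2),

$$\|E_{j-m_l}\zeta_j\|_q\le C[\phi(m_l\wedge j)+\sigma]e_j. \tag{A.3}$$

Next write

$$\zeta_j=E_{j-m_L}\zeta_j+\sum_{l<L}\zeta_j^l,\qquad\zeta_j^l=(E_{j-m_l}-E_{j-m_{l+1}})\zeta_j.$$

Since $\zeta_j^l=0$ for $m_l\ge j$, (A.3) gives $\|\zeta_j^l\|_q\le C[\phi(m_l)+\sigma]e_j$. Along each residue class modulo $m_{l+1}$, the $\zeta_j^l$ are martingale differences. Apply (A.1) in each class, and the Schwarz inequality across classes. These terms contribute at most

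$$C\mu\sum_{l<L}\sqrt{nm_{l+1}}\,[\phi(m_l)+\sigma]\bar e\le C\sqrt{\mu n}\,\sigma\bar e.$$

By (A.2) and (A.3), the terms $E_{j-m_L}\zeta_j$ contribute at most

$$C\mu\Big[n\sigma+\sum_{j<n}\phi(j)\Big]\bar e\le C\sqrt{\mu n}\,\sigma\bar e.\qquad\square$$

From now on we omit the index $q$ when it can be taken arbitrarily large. Only finitely many exponents are needed, so one value of $a$ in (16) serves throughout. Bounded deterministic factors are absorbed into the kernels.

Put $\tilde K_k=K_k-\bar K_k$. Then

$$\Phi_k=\Psi_k-\mu Z_k,\qquad Z_k=A_k(\bar K_k\Delta_k+\tilde K_kH_k),\qquad Z\in\mathcal B(1). \tag{A.4}$$

**Lemma A.2:** We have $\tilde K\in\mathcal V(\sigma)$ and $\|E\tilde K_k\|\le C\sigma^2$.

*Proof:* Only Riccati gains need attention. Let $D_k=P_k-\bar P_k$. Since $K_k-P_k=-\mu K_kH_kP_k$, and similarly for $\bar K_k$, we have $\tilde K-D\in\mathcal B(\mu)$. As $\mu\le\sigma^2$, it suffices to prove both assertions for $D$.

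Subtracting the two Riccati equations, as in [1, Lemma 5.5], gives

$$\begin{aligned}D_{k+1}&=\beta\Phi_kD_k\Psi_k^\tau-\mu\beta A_kK_k\Delta_k\bar K_kA_k^\tau\\&=\beta\Psi_kD_k\Psi_k^\tau-\mu\beta\big[Z_kD_k\Psi_k^\tau+A_kK_k\Delta_k\bar K_kA_k^\tau\big].\end{aligned} \tag{A.5}$$

By (16), the maps $X\mapsto\beta^{k-j}\Psi(k,j+1)X\Psi(k,j+1)^\tau$ form a kernel. Lemma A.1-b) gives $D\in\mathcal V(1)$, and hence $K\in\mathcal V(1)$.

Let $Y$ be the part of $D$ produced by the second term in the bracket. Part d) gives $Y\in\mathcal V(\sigma)$. Moreover,

$$D_{k+1}-Y_{k+1}=\beta\Phi_k(D_k-Y_k)\Psi_k^\tau-\mu\beta Z_kY_k\Psi_k^\tau.$$

By (16) and Hölder's inequality, $D-Y\in\mathcal B(\sigma)$. Thus $ZD\in\mathcal B(\sigma)$, and another use of b) in (A.5) gives $D\in\mathcal V(\sigma)$.

Finally, with time indices omitted, the bracket in (A.5) equals

$$A\bar K\Delta\bar KA^\tau+\big(A\tilde K\Delta\bar KA^\tau+A\bar K\Delta D\Psi^\tau\big)+A\tilde KHD\Psi^\tau.$$

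The first term has mean zero. The middle terms contribute $O(\sigma^2)$ by d), and the last belongs to $\mathcal B(\sigma^2)$. □

*Proof of Theorem 4.1:* Put

$$e_k=\sqrt\mu+|\gamma|/\sqrt\mu+e^{-a\mu k/4}\|\tilde\theta_0\|_r.$$

Both $e$ and $e^2$ are weights. Following the decompositions of [1] and [3], define

$$\begin{aligned}x_{k+1}&=\Psi_kx_k-\mu A_k\bar K_k\varphi_kv_k+\gamma w_{k+1},&x_0&=\tilde\theta_0,\\z_{k+1}&=\Psi_kz_k-\mu Z_kx_k-\mu A_k\tilde K_k\varphi_kv_k,&z_0&=0.\end{aligned}$$

By P3, $Ex_kx_k^\tau=\Pi_k$. By Lemma A.1-c), $x\in\mathcal V_r(e)$.

Fix $s\in(2,r)$. Apply d) to $\bar K\Delta x$, b) to $\tilde KHx$, and c) to $\tilde K\varphi v$. With Lemma A.2 this gives $\|z_k\|_s\le C\sigma e_k$.

The remainder $\rho_k=\tilde\theta_k-x_k-z_k$ satisfies $\rho_{k+1}=\Phi_k\rho_k-\mu Z_kz_k$ and $\rho_0=0$. By (16) and Hölder's inequality, $\|\rho_k\|_2\le C\sigma e_k$. Hence $\|\tilde\theta_k-x_k\|_2\le C\sigma e_k$, and the Schwarz inequality gives (11).

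Now let the regressors be exogenous. Let $X_k$ be the conditional expectation of $\tilde\theta_k\tilde\theta_k^\tau$ given all the regressors. Then $X_0=\Pi_0$ and

$$X_{k+1}=\Phi_kX_k\Phi_k^\tau+\mu^2R_v(k)A_kK_kH_kK_k^\tau A_k^\tau+\gamma^2Q_w(k+1).$$

So $X$ is adapted, and (16) gives $X,\Pi\in\mathcal B(e^2)$. The difference $W=X-\Pi$ satisfies $W_0=0$ and $W_{k+1}=\Psi_kW_k\Psi_k^\tau+\mu U_k$, where

$$U=-ZX\Psi^\tau-\Psi XZ^\tau+\mu ZXZ^\tau+\mu R_vA(KHK^\tau-\bar KS\bar K^\tau)A^\tau.$$

Since $\mu\le e_k^2$, we have $U\in\mathcal B(e^2)$. Hence $W,X\in\mathcal V(e^2)$.

The term $\mu ZXZ^\tau$ belongs to $\mathcal B(\sigma^2e^2)$. We split each of the other terms into four groups, using

$$(\bar K\Delta+\tilde KH)X=\bar K\Delta\Pi+\tilde KS\Pi+(\bar K\Delta W+\tilde K\Delta X)+\tilde KSW,$$

$$KHK^\tau-\bar KS\bar K^\tau=\bar K\Delta\bar K^\tau+(\tilde KS\bar K^\tau+\bar KS\tilde K^\tau)+(\tilde K\Delta\bar K^\tau+\bar K\Delta\tilde K^\tau)+\tilde KH\tilde K^\tau.$$

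Every resulting term of $U$ either belongs to $\mathcal B(\sigma e^2)$ or is linear in $\Delta\otimes X'$ for some $X'\in\mathcal V(e^2)$. Parts b) and d) therefore give $W\in\mathcal V(\sigma e^2)$.

With this improved bound, consider the four groups in $U$ again.

- The first has mean zero.
- The second has mean $O(\sigma^2e_k^2)$, by Lemma A.2.
- The third is linear in terms $\Delta\otimes X'$ with $X'\in\mathcal V(\sigma e^2)$. By d), it contributes $O(\sigma^2e_k^2)$ to $W_k$.
- The fourth belongs to $\mathcal B(\sigma^2e^2)$.

Thus $\|EW_k\|\le C\sigma^2e_k^2$, as required. □

## Appendix B: Proof of Proposition 4.1

*Step 1—Deterministic gains.* Put $\Lambda_k=\sqrt\beta A_k(I-\mu G_kH_k)$. Then

$$\Lambda(k,i)=\bar\Lambda(k,i)-\mu\sum_{j=i}^{k-1}\bar\Lambda(k,j+1)\sqrt\beta A_jG_j\Delta_j\Lambda(j,i). \tag{B.1}$$

Gronwall's inequality gives $\|\Lambda(k,i)\|\le be^{C\mu(k-i)}$. Let $n_0=\lceil b\log(4b)/\mu\rceil$, so that $\|\bar\Lambda(i+n_0,i)\|\le1/4$.

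Lemma A.1 uses only (10). It therefore holds with time origin $i$ under $P(\cdot|B)$, uniformly in $B\in\mathcal F_i$. On $[i,i+n_0]$, part b) gives $\Lambda(\cdot,i)\in\mathcal V_q(1)$. Part d) then bounds the last term of (B.1) by $C\sigma$ in $L^q$.

For small $\mu$ we obtain $E_i\|\Lambda(i+n_0,i)\|^q\le2^{-q}$. Iteration gives

$$E_i\|\Lambda(k,i)\|^q\le Ce^{-c\mu(k-i)}. \tag{B.2}$$

This proves the first assertion.

*Step 2—Moments of $P_k$.* Change coordinates by $\Gamma_k^{-1/2}$. This preserves P2 and B1), up to constants, and gives

$$\lambda\beta A_kA_k^\tau+Q_k=I. \tag{B.3}$$

Let $p_k=\max(1,\|P_k\|)$. From $K_k\le P_k$ and (B.3), we have $p_{k+1}\le p_k/\lambda$.

For $P>0$, $H\ge0$, and any $G$, completing the square gives

$$(P^{-1}+\mu H)^{-1}\le(I-\mu GH)P(I-\mu GH)^\tau+\mu GHG^\tau, \tag{B.4}$$

with equality when $G$ is the left side. Take $G=G_k$ and use (B.3) to get

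$$P_{k+1}-I\le\Lambda_k(P_k-I)\Lambda_k^\tau+C\mu I.$$

Hence

$$p_k\le1+\|\Lambda(k,i)\|^2p_i+C\mu\sum_{j=i+1}^k\|\Lambda(k,j)\|^2.$$

By (B.2), $\|p_k\|_q\le C$. Also, if $n_1=\lceil L/\mu\rceil$ for a large constant $L$, then

$$E_i\,p_{i+n_1}\le p_i/4+C_1. \tag{B.5}$$

*Step 3—A pathwise contraction.* Choose a constant $t\in(0,1]$ with $tI\le P_0$ and $\mu t\|H_k\|\le1-\lambda$. If $P_k\ge tI$, then $K_k\ge\lambda tI$, and (B.3) gives $P_{k+1}\ge tI$. Thus $U_k=P_k-tI/2\ge tI/2$ for all $k$.

Use (B.4) with $G=K_k$, first for $P=P_k$ and then for $P=tI/2$. This gives

$$K_k\ge(I-\mu K_kH_k)U_k(I-\mu K_kH_k)^\tau+\frac{t(1+\lambda)}4I.$$

For small $\mu$ we have $t(1+\lambda)/(4\lambda)\le1$. So (B.3) yields

$$U_{k+1}\ge\beta\Phi_kU_k\Phi_k^\tau+\frac{t(1-\lambda)}{4\lambda}I.$$

Therefore $\beta\Phi_kU_k\Phi_k^\tau\le e^{-c\mu/p_{k+1}}U_{k+1}$, and

$$\beta^{k-i}\|\Phi(k,i)\|^2\le\frac2t\,p_k\exp\Big(-c\mu\sum_{j=i+1}^k\frac1{p_j}\Big). \tag{B.6}$$

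*Step 4—Taking expectations.* The passage from a drift inequality to exponential stability follows an idea of Guo [19]. Over the $n_1$ steps after time $i$, the exponential factor in (B.6) is at most $e^{-c_1/p_i}$, for some $c_1>0$.

Choose $B$ with $e^{-c_1/(4C_1)}(B+4C_1)\le B$, and put $\vartheta=(B+2C_1)/(B+4C_1)<1$. Treating $p_i\ge4C_1$ and $p_i<4C_1$ separately, we get from (B.5)

$$e^{-c_1/p_i}E_i[p_{i+n_1}+B]\le\vartheta(p_i+B).$$

By iteration, the exponential in (B.6) has expectation at most $Ce^{-c\mu(k-i)}$. So do its higher powers, since it is at most one. Hölder's inequality now gives (16) for $\Phi$.

The argument did not use the rank of $H_k$. Applying it with $H_k=S_k$ gives the bounds for $\bar P_k$ and $\Psi$. □

## Appendix C: Proof of Theorem 3.2

*The regressors.* Relabel time so that it runs from $N-k$ to $N$. Let $\eta_j$ be independent symmetric signs. Independently of them, let $n_1,n_2,\ldots$ be independent positive integers with $P(n_j>m)=\phi(m)$. Let $\mathcal F_j$ be generated by these variables up to time $j$.

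For $j\ge1$, let $\nu_j$ be the largest odd integer not exceeding $n_j\wedge j$, and put

$$s_j=\operatorname{sign}(\eta_j+\cdots+\eta_{j-\nu_j+1}),\qquad\varphi_j=(1+s_j/2)^{1/2}.$$

For $j\le0$, put $\varphi_j=1$. A majority over a window of random length was used, for another purpose, by Bramson and Kalikow [20].

We have $S_j=1$. On the event $n_j\le m$, the sign $s_j$ uses only variables later than $j-m$. Hence P2 holds with the given $\phi$.

A sum of $\nu$ independent symmetric signs has mean absolute value at least $\sqrt{\nu/3}$. For $1\le j<N$, it follows that

$$b_j:=E\Big[s_j\sum_{i=1}^N\eta_i\Big]\ge c\,E\sqrt{n_j\wedge j}.$$

Also,

$$E\sqrt{n_j\wedge(N+1)}=\sum_{m=0}^N(\sqrt{m+1}-\sqrt m)\phi(m)\ge\frac{\sigma}{2\sqrt\mu}.$$

Summing over $N/2\le j<N$, we obtain

$$b_j\ge0,\qquad\sum_{j=1}^{N-1}b_j\ge c\,\sigma\mu^{-3/2}. \tag{C.1}$$

*The state at time zero.* Let $v_j=0$ throughout, and let $w_j=\eta_j$ for $j\le0$. Denote the error at the relabeled time zero by $x$. For RLS and KF, the Riccati variable up to that time is deterministic. It lies in $[c,C]$ by Appendix B.

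The second moment of the error starts at $1$ and obeys $\Pi_{j+1}\ge(1-C\mu)\Pi_j+\mu$. So $Ex^2\ge c$. Since $x$ is affine in independent signs, $Ex^4\le3(Ex^2)^2$, and hence $E|x|\ge c$. Moreover, $x$ is independent of $\{\eta_j,n_j,\ j\ge1\}$.

*The transition factor.* Regard $f=\log\Phi(N,0)$ as a function of $(H_0,\ldots,H_{N-1})\in[1/2,3/2]^N$. We claim that

$$f\ge-C,\qquad\partial f/\partial H_j\le-c\mu. \tag{C.2}$$

For LMS this follows from $f=\sum\log(1-\mu H_j)$.

For RLS and KF, $\Phi_j^{-1}=1+\mu H_jP_j$. This is the innovation variance when $\sqrt{\mu H_j}\,z_j$ is observed in unit white noise. Here $z_0$ has variance $P_0$, and $z_{j+1}-\sqrt\beta z_j$ is white with variance $Q_j$. Let $\Sigma$ be the covariance of $(z_0,\ldots,z_{N-1})$. The product of the innovation variances is the determinant of the observation covariance, so

$$f=-\log\det\big(I+\mu\Sigma^{1/2}\operatorname{diag}(H_j)\Sigma^{1/2}\big). \tag{C.3}$$

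We have $c\le\Sigma_{jj}\le C$, and thus $\mu\operatorname{tr}\Sigma\le C$. Now (C.2) follows from

$$f\ge-\tfrac32\mu\operatorname{tr}\Sigma,\qquad-\frac{\partial f}{\partial H_j}\ge\frac{\mu\Sigma_{jj}}{1+\frac32\mu\operatorname{tr}\Sigma}.$$

Formula (C.3) also shows that $f$ is convex for these two algorithms.

*Proof of i).* Let $\chi=\operatorname{sign}x$, with $\chi=1$ if $x=0$. For $i\ge1$, take $w_i=\chi\eta_i$ in one problem and $w_i=-\chi\eta_i$ in the other. Both satisfy P3, and

$$\tilde\theta_N=\Phi(N,0)x\pm\sqrt\mu\,\chi\sum_{i=1}^N\Phi(N,i)\eta_i.$$

The two mean square errors differ by

$$4\sqrt\mu\,E|x|\,\Big|\sum_{i=1}^NE[g_i\eta_i]\Big|,\qquad g_i=\frac{e^{2f}}{\Phi(i,0)}.$$

Changing $\eta_i$ from $-1$ to $1$ leaves $\Phi(i,0)\in(0,1]$ unchanged and cannot decrease any $s_j$. By (C.2), it decreases $g_i$ by at least $c\mu$ times the increase in $\sum_{j=1}^{N-1}s_j$. Hence

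$$E[g_i\eta_i]\le-c\mu\sum_{j=1}^{N-1}E[s_j\eta_i].$$

Summing over $i$ and using (C.1) proves i).

*Proof of ii).* Take $w_i=0$ for $i\ge1$, so that the regressors are exogenous. Compare this problem with the one in which $\varphi_j\equiv1$. The mean square errors are $Ex^2\,Ee^{2f}$ and $Ex^2\,e^{2f_1}$, where $f_1=f(1,\ldots,1)\ge-C$. It suffices to show that $Ee^{2(f-f_1)}\ge1+c\sigma^2$.

Let $Y=\sum_{j=1}^{N-1}a_js_j$, with deterministic $a_j\ge c\mu$. Then $Y$ is symmetric, and (C.1) gives

$$EY^2\ge\frac1N\Big(\sum_ja_jb_j\Big)^2\ge c\sigma^2,\qquad Ee^{-2Y}\ge1+2EY^2. \tag{C.4}$$

For RLS and KF, convexity and (C.2) give $f-f_1\ge-Y$ for such a $Y$. This proves the claim in these cases.

For LMS, put $t=\mu/(2-2\mu)$ and $V=E(\sum_{j=1}^{N-1}s_j)^2$. Then

$$e^{2(f-f_1)}=(1-t^2)^{N-1}\exp\Big(-2\operatorname{artanh}(t)\sum_js_j\Big).$$

Increasing functions of independent signs are nonnegatively correlated (Harris [21]). Applying this conditionally on the windows gives $V\ge N-1$. For small $\mu$, therefore,

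$$Ee^{2(f-f_1)}\ge[1-(N-1)t^2](1+2t^2V)\ge1+\tfrac12t^2V\ge1+c\sigma^2,$$

where the last step uses (C.4). □

## Appendix D: Proof of Theorem 3.3

We shall write the filter as a single regularized least squares problem. Let $B_0,\ldots,B_{n-1}$ be deterministic matrices of a common size, with $d$ rows. Put

$$F_j=B_j^\tau H_jB_j,\qquad\bar F_j=EF_j,\qquad J_j=I+\sum_{i<j}F_i,\qquad\bar J_j=EJ_j.$$

In Lemmas D.1 and D.2 we assume U1 or U2 for $j<n$, with $\mu\bar P_j$ replaced by $B_j\bar J_j^{-1}B_j^\tau$. We take $\epsilon<1/100$ and put $\eta=32\epsilon$.

**Lemma D.1:** We have $EJ_n^{-1}\le\big(I+(1-\eta)\sum_{j<n}\bar F_j\big)^{-1}$.

Discarding samples to weaken dependence is a familiar device; see, for example, [22]. Here the retained samples are chosen at random and reweighted, so that no information is lost on average. As in [13], we then use rank-one updates and convexity of the inverse.

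*Proof:* Under U1, let $F_j'=F_j''$ be an independent copy of $F_j$. Under U2, let $F_j'=\bar F_j$ and $F_j''=B_j^\tau M_jB_j$. In both cases $F_j'\le F_j''$ and $EF_j'=\bar F_j$. With $\ell_j=m\operatorname{tr}(F_j''\bar J_j^{-1})$, the assumptions give

$$E[F_j'\min(1,\ell_j)]\le\epsilon\bar F_j. \tag{D.1}$$

They also give, for every matrix $T\ge0$,

$$E\Big[\frac{F_j}{1+\operatorname{tr}(F_jT)}\,\Big|\,\varphi_i,\,i\le j-m\Big]\ge(1-\epsilon)E\frac{F_j'}{1+\operatorname{tr}(F_j''T)}. \tag{D.2}$$

If $u^\tau\bar J_ju=1$, then $X=mu^\tau F_j'u\le\ell_j$. By Jensen's inequality and (D.1),

$$\frac{(EX)^2}{1+EX}\le E\frac{X^2}{1+X}\le\epsilon EX.$$

Consequently,

$$\bar F_j\le\rho\bar J_j,\qquad\text{where } m\rho=\frac\epsilon{1-\epsilon}\le1.02\,\epsilon. \tag{D.3}$$

*Random selection.* Let $\xi_j$, $j\in\mathbb Z$, be independent Bernoulli variables with mean $1/m$, independent of everything else. Put

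$$\chi_j=\xi_j\prod_{i=1}^{m-1}(1-\xi_{j-i}),\qquad\pi=E\chi_j\ge\frac1{3m},$$

$$T_j=\Big(I+\pi^{-1}\sum_{i<j}\chi_iF_i\Big)^{-1},\qquad\Omega_j=(ET_j)^{-1}.$$

The sequence $\Omega_j$ is nondecreasing, and $\Omega_0=I$. Convexity of the inverse gives

$$\bar J_j^{-1}\le EJ_j^{-1}\le\Omega_j^{-1}. \tag{D.4}$$

Let $j'=\max(j-m+1,0)$. If $\chi_j=1$, then $T_j=T_{j'}$. Since $F_j$ has rank at most one,

$$T_j-T_{j+1}=\frac{\chi_j}\pi\,\frac{T_{j'}F_jT_{j'}}{1+\pi^{-1}\operatorname{tr}(F_jT_{j'})}.$$

Here $\chi_j$ is independent of $(T_{j'},F_j)$, and $T_{j'}$ involves only regressors up to time $j-m$. We may thus average over $\chi_j$ and apply (D.2). Next apply Jensen's inequality to the convex function

$$T\mapsto\frac{u^\tau TF_j'Tu}{1+3m\operatorname{tr}(F_j''T)}.$$

The result is

$$\Omega_j^{-1}-\Omega_{j+1}^{-1}\ge(1-\epsilon)\,\Omega_{j'}^{-1}\,E\Big[\frac{F_j'}{1+3m\operatorname{tr}(F_j''\Omega_{j'}^{-1})}\Big]\,\Omega_{j'}^{-1}. \tag{D.5}$$

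*Induction.* By (D.4), it suffices to prove

$$\Omega_k\ge I+(1-\eta)\sum_{j<k}\bar F_j,\qquad k\le n. \tag{D.6}$$

This holds for $k=0$. Suppose that it holds at all indices below $k$, and let $j<k$. By (D.3),

$$\Omega_{j'}\ge(1-\eta)(1-m\rho)\bar J_j\ge(1-34\epsilon)\bar J_j\ge\tfrac12\bar J_j. \tag{D.7}$$

By (D.1), the expectation in (D.5) is then at least $E[F_j'/(1+6\ell_j)]\ge(1-6\epsilon)\bar F_j$.

Put $V_j=\Omega_j-\Omega_{j'}$. Since

$$\Omega_{j+1}-\Omega_j\ge\Omega_j(\Omega_j^{-1}-\Omega_{j+1}^{-1})\Omega_j,$$

we have, for every $u$,

$$u^\tau(\Omega_{j+1}-\Omega_j)u\ge(1-7\epsilon)\big\|\bar F_j^{1/2}(u+\Omega_{j'}^{-1}V_ju)\big\|^2.$$

By (D.4) and (D.7), $0\le V_j\le34\epsilon\bar J_j$. Together with (D.3) and (D.7), this gives

$$\big\|\bar F_j^{1/2}\Omega_{j'}^{-1}V_ju\big\|^2\le4\rho\,u^\tau V_j\bar J_j^{-1}V_ju\le136\rho\epsilon\,u^\tau V_ju.$$

Also, $\sum_{j<k}V_j\le m(\Omega_k-I)$ and $136m\rho\epsilon\le(12\epsilon)^2$. Minkowski's inequality now yields

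$$\Big(\sum_{j<k}u^\tau\bar F_ju\Big)^{1/2}\le\big[(1-7\epsilon)^{-1/2}+12\epsilon\big]\big(u^\tau(\Omega_k-I)u\big)^{1/2}.$$

The inverse square of the bracket is at least $(1-7\epsilon)(1-24\epsilon)\ge1-\eta$. This proves (D.6). □

Write $J=J_n$, $\bar J=\bar J_n$, and $|x|_T^2=x^\tau Tx$. Put $\eta'=\eta/(1-\eta)\le48\epsilon$. Lemma D.1 and (D.4) give

$$\bar J^{-1}\le EJ^{-1}\le(1+\eta')\bar J^{-1}. \tag{D.8}$$

For deterministic $x$, it follows that

$$E|(J-\bar J)x|_{J^{-1}}^2=x^\tau\big(\bar J\,E[J^{-1}]\,\bar J-\bar J\big)x\le\eta'|x|_{\bar J}^2. \tag{D.9}$$

**Lemma D.2:** Let $a_j$ be deterministic vectors, and let $\bar a=\bar J^{-1}\sum_{j<n}\bar F_ja_j$. Then

$$E\Big|\sum_{j<n}(F_j-\bar F_j)(a_j-\bar a)\Big|_{J^{-1}}^2\le\eta\sum_{j<n}a_j^\tau\bar F_ja_j.$$

*Proof:* Let $q(x)=\|x\|^2+\sum_{j<n}|a_j-x|_{F_j}^2$. Add one coordinate by replacing $B_j$ with $B_j[I,\ sa_j]$, and call the new matrices $J_j(s)$. As $s\to0$,

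$$[I,\ sa_j]\,\bar J_j(s)^{-1}[I,\ sa_j]^\tau\to\bar J_j^{-1}>0.$$

So the enlarged problem satisfies the hypothesis of Lemma D.1 with $\epsilon+o(1)$.

By the Schur complement formula, the last diagonal entry of $J_n(s)^{-1}$ is $(1+s^2\min q)^{-1}$. Jensen's inequality and Lemma D.1 give

$$\frac1{1+s^2E\min q}\le\frac1{1+s^2(1-\eta-o(1))\min Eq}.$$

Hence $E\min q\ge(1-\eta)\min Eq$.

The function $Eq$ is minimized at $\bar a$, and $q(\bar a)-\min q$ is the squared norm in the statement. Its expectation is thus at most $\eta Eq(\bar a)\le\eta Eq(0)$. □

*Proof of Theorem 3.3:* Fix $n$. For $\omega=(\omega_0,\ldots,\omega_n)$, define $B_j$ by

$$B_0\omega=(\mu P_0)^{1/2}\omega_0,\qquad B_{j+1}\omega=A_jB_j\omega+(\mu Q_j)^{1/2}\omega_{j+1}.$$

By (7), we may assume $\hat\theta_0=0$. Freeze the regressors. Then (5) and (6) compute the conditional mean and covariance of $\theta_j=B_j\omega$ in the model where $\omega$ and the measurement noises are independent standard Gaussian variables. Computing the same quantities in one batch gives the algebraic identities

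$$\mu P_j=B_jJ_j^{-1}B_j^\tau,\qquad\hat\theta_n=B_nJ^{-1}\sum_{j<n}B_j^\tau\varphi_jy_j. \tag{D.10}$$

The same argument, for vector observations with matrices $S_j^{1/2}$, gives $\mu\bar P_j=B_j\bar J_j^{-1}B_j^\tau$. Thus the lemmas apply, and (D.8) proves (12).

For (14), scale so that $\kappa=1$. By (13), $\tilde\theta_0$ and $\gamma w_{j+1}$ lie almost surely in the ranges of $P_0$ and $Q_j$, respectively. Using pseudoinverses, we can write the true parameter as $\theta_j=B_j\omega$, with $W=E\omega\omega^\tau\le I$. By (D.10),

$$\tilde\theta_n=B_nJ^{-1}\Big(\omega-\sum_{j<n}B_j^\tau\varphi_jv_j\Big).$$

Put $Y=W+\sum_{j<n}R_v(j)F_j$, so that $0\le Y\le J$. Exogeneity and orthogonality give the first of the identities

$$E[\tilde\theta_n\tilde\theta_n^\tau]=B_nE[J^{-1}YJ^{-1}]B_n^\tau,\qquad\Pi_n=B_n\bar J^{-1}(EY)\bar J^{-1}B_n^\tau.$$

The second is the same identity for observation matrices $S_j^{1/2}$ and noise covariances $R_v(j)I$. The error covariance of that problem obeys (8) exactly.

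Fix $u$, and put $a=\bar J^{-1}B_n^\tau u$ and $g=(J-\bar J)a$. Then $|a|_{\bar J}^2=\mu u^\tau\bar P_nu$ and $J^{-1}B_n^\tau u=a-J^{-1}g$. Therefore

$$u^\tau\big(E[\tilde\theta_n\tilde\theta_n^\tau]-\Pi_n\big)u=E[g^\tau J^{-1}YJ^{-1}g]-2E[g^\tau J^{-1}Ya]. \tag{D.11}$$

By $Y\le J$ and (D.9), the first term lies between $0$ and $\eta'|a|_{\bar J}^2$.

For the second term, take $a_j=R_v(j)a$ in Lemma D.2, and put $b=\bar J^{-1}Wa$. Both $\sum_j a_j^\tau\bar F_ja_j$ and $|b|_{\bar J}^2$ are at most $|a|_{\bar J}^2$. Moreover,

$$Ya=J(\bar a+b)+\sum_{j<n}(F_j-\bar F_j)(a_j-\bar a)-(J-\bar J)b.$$

The first summand contributes nothing to (D.11), because $Eg=0$. For the other two, use the Schwarz inequality, Lemma D.2, and (D.9). This gives

$$|E[g^\tau J^{-1}Ya]|\le2\eta'|a|_{\bar J}^2.$$

So (D.11) is at most $5\eta'|a|_{\bar J}^2\le240\epsilon\,\mu u^\tau\bar P_nu$ in absolute value, which proves (14). □

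## References

[1] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. Automat. Contr.*, vol. 40, pp. 1388–1402, 1995.

[2] L. Guo, L. Ljung, and G.-J. Wang, "Necessary and sufficient conditions for stability of LMS," *IEEE Trans. Automat. Contr.*, vol. 42, pp. 761–770, 1997.

[3] R. Aguech, E. Moulines, and P. Priouret, "On a perturbation approach for the analysis of stochastic tracking algorithms," *SIAM J. Control Optim.*, vol. 39, pp. 872–899, 2000.

[4] A. Durmus, E. Moulines, A. Naumov, and S. Samsonov, "Finite-time high-probability bounds for Polyak–Ruppert averaged iterates of linear stochastic approximation," arXiv:2207.04475, 2022.

[5] D. Huo, Y. Chen, and Q. Xie, "Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes," arXiv:2210.00953, 2022.

[6] Z. Qin and Y. Chen, "Structured adaptive tensor prediction for streaming data," arXiv:2606.10085, 2026.

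[7] Y. Jin, X. Zheng, and L. Guo, "Momentum LMS theory beyond stationarity: Stability, tracking, and regret," arXiv:2602.11995, 2026.

[8] A. Benveniste, "Design of adaptive algorithms for the tracking of time-varying systems," *Int. J. Adaptive Contr. Signal Process.*, vol. 1, pp. 3–29, 1987.

[9] A. Ahlén, L. Lindbom, and M. Sternad, "Analysis of stability and performance of adaptation algorithms with time-invariant gains," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[10] R. Ravikanth and S. P. Meyn, "Bounds on achievable performance in the identification and adaptive control of time-varying systems," *IEEE Trans. Automat. Contr.*, vol. 44, 1999.

[11] M. Opper and F. Vivarelli, "General bounds on Bayes errors for regression with Gaussian processes," in *Advances in Neural Information Processing Systems 11*, 1999.

[12] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automat. Contr.*, vol. 49, pp. 1453–1464, 2004.

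[13] J. Mourtada and L. Rosasco, "An elementary analysis of ridge regression with random design," arXiv:2203.08564, 2022.

[14] L. Guo and L. Ljung, "Exponential stability of general tracking algorithms," *IEEE Trans. Automat. Contr.*, vol. 40, pp. 1376–1387, 1995.

[15] D. L. McLeish, "A maximal inequality and dependent strong laws," *Ann. Probab.*, vol. 3, pp. 829–839, 1975.

[16] M. Maxwell and M. Woodroofe, "Central limit theorems for additive functionals of Markov chains," *Ann. Probab.*, vol. 28, pp. 713–724, 2000.

[17] M. Peligrad and S. Utev, "A new maximal inequality and invariance principle for stationary sequences," *Ann. Probab.*, vol. 33, pp. 798–815, 2005.

[18] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. New York: Academic, 1980.

[19] L. Guo, "Estimating time-varying parameters by the Kalman filter based algorithm: Stability and convergence," *IEEE Trans. Automat. Contr.*, vol. 35, pp. 141–147, 1990.

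[20] M. Bramson and S. Kalikow, "Nonuniqueness in $g$-functions," *Israel J. Math.*, vol. 84, pp. 153–160, 1993.

[21] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, pp. 13–20, 1960.

[22] D. Nagaraj, X. Wu, G. Bresler, P. Jain, and P. Netrapalli, "Least squares regression with Markovian data: Fundamental limits and algorithms," in *Advances in Neural Information Processing Systems 33*, 2020.
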